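# Limits of Linear Speedup for Distributed Stochastic MPECs under Limited Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many lower-level samples each of $m$ agents must draw to find an $(\eta,\epsilon)$-Goldstein stationary point of a stochastic mathematical program with equilibrium constraints (MPEC). The implicit objective on $\mathbb R^n$ is $L_0$-Lipschitz with initial gap $\Delta\ge L_0\eta$. The lower level is a strongly monotone variational inequality on $\mathbb R^p$ with effective noise level $\sigma$. For small $\epsilon$, and for $n$ at least $(\Delta/(L_0\eta))^2$ times a logarithmic factor, we prove two lower bounds. Every method needs $\Omega(n^2\sigma^2\Delta/(m\eta^3\epsilon^3))$ samples per agent. If $p$ is large relative to the bandwidth, every method also needs $\tilde\Omega(n\sigma^2\Delta/(\eta^3\epsilon^3))$ samples per agent. This second bound does not decrease with $m$, apart from the logarithm. Both bounds hold even if the agents know the upper-level objective exactly. A multilevel method whose bandwidth does not depend on $p$ matches them up to logarithms when the lower-level noise dominates its cost. In this regime linear speedup ends at $m\approx n$ agents.

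## I. INTRODUCTION

Suppose that $m$ agents on a connected undirected graph wish to solve

$$
\min_{x\in\mathbb R^n}\ f(x)\triangleq\frac1m\sum_{i=1}^m\mathbb E\big[\tilde h_i(x,z(x),\xi_i)\big],\qquad z(x)\in \mathrm{SOL}\big(\mathcal Z(x),F(x,\bullet)\big). \tag{1}
$$

Here $z(x)\in\mathbb R^p$ solves a strongly monotone variational inequality (VI) that all agents share. Its mapping $F(x,z)=\mathbb E[\tilde F(x,z,\zeta)]$ can only be sampled.

Ebrahimi, Shanbhag and Yousefian [1] introduced this problem and extended the implicit zeroth-order approach of [3] to networks. In their method each agent solves the VI inexactly on its own, and only $n$-dimensional vectors cross the network. To make the gradient of the smoothed objective at most $\epsilon$ in root mean square, their stated rate calls for $\mathcal O(\epsilon^{-6})$ lower-level samples per agent. The sequel [2] allows local VIs and tracks the other parameters. In the same normalization it obtains $\mathcal O(n^{7/2}\eta^{-10/3}\epsilon^{-8})$ samples for $(\eta,\epsilon)$-Goldstein stationarity.

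**Gap.** Neither paper gives a lower bound, and neither states a speedup in $m$ for the lower-level work. Yet all $m$ agents sample the same mapping, so one might expect them to split that work evenly. The difficulty is that averaging their gradient estimates reduces variance but leaves the bias of each inexact solve. We ask whether this difficulty is intrinsic.

**Contributions.** Let $T$ be the number of lower-level samples per agent, $b$ the number of bits an agent can receive per sample, $\sigma$ the noise level (3), and $\ell$ the logarithmic factor (4). The lower bounds require Assumption 3, chiefly that $\Delta\ge L_0\eta$, that $\epsilon$ is small, and that $n\gtrsim(\Delta/(L_0\eta))^2\ell$.

**(i)** Whatever the agents communicate, $T\gtrsim n^2\sigma^2\Delta/(m\eta^3\epsilon^3)$ (Theorem 2).

**(ii)** Our main result (Theorem 3) is that, if $p\gtrsim\ell$, then

$$
T\gtrsim\frac{\Delta}{\eta\epsilon}\,\min\Big\{\frac{n\sigma^2}{\ell\,\eta^2\epsilon^2},\ \frac pb\Big\}.
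$$

The number of agents enters only through $\ell$. For large $p$, the first term therefore binds every method whose bandwidth is independent of $p$, including any finite-precision implementation of [1], [2].

**(iii)** A multilevel method with bandwidth independent of $p$ attains $T=\tilde{\mathcal O}\big((n^2/m+n)\sigma^2\Delta/(\eta^3\epsilon^3)\big)$, plus a term that depends on the graph diameter and the lower-level conditioning (Theorem 1). When that term is dominated and $p$ is large, this is the minimax rate up to logarithms (Corollary 1). On a complete graph, exchanging lower-level samples removes the summand $n$ (Remark 1).

The lower bounds also apply to the smoothed-gradient criterion of [1]. The upper bound concerns Goldstein stationarity, the criterion of [2].

**Related work.** The closest lower bounds are for single-level problems with Lipschitz sample functions. Zhang et al. [11] show that $\Omega(nL_0^2\Delta/(\eta\epsilon^3))$ evaluations are needed when queries and the gap are restricted to a ball. Xia and Yuan [12] remove that restriction in dimension $n\gtrsim\Delta/(\eta\epsilon)$, up to a logarithm. Theorem 2 is an analogue for lower-level noise, and it allows unrestricted queries in a dimension only logarithmic in $1/\epsilon$. Its factor $n^2$ is familiar from noisy convex optimization [10].

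Lower bounds for smooth bilevel problems [13], [14] use first-order oracles and a single agent. Communication bounds for mean estimation [15] concern recovering a vector, whereas our agents never have to output $z(x)$. The cost of the finest level in parallel multilevel methods is discussed in [9]. We know of no earlier result like Theorem 3.

Several of our ingredients are borrowed:

- Sequences of hidden regions, analyzed through a surrogate run, appear in [11], and separate chain and work coordinates appear in [12].
- Hiding a descent path in a landscape that leads back to the start goes back to Vavasis [16].
- Flattening a function on typical points is used in [17], and rare-event noise in [18].
- The counting argument in Lemma 8 is in the style of Shannon [19].
- The algorithm combines the methods of [5], [6] with randomized multilevel estimation [7], [8].

**Outline of the paper.** Section II fixes the model of computation. Section III gives the algorithm and the assumptions, and Section IV proves the upper bound. Section V proves the lower bounds, and Section VI concludes.

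**Notation.** Norms are Euclidean, $\mathbb B$ and $\mathbb S$ are the unit ball and sphere, and $\Pi$ is the Euclidean projection. We write $\mathrm{clip}(t)=\min\{1,\max\{0,t\}\}$. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

## II. PRELIMINARIES

For Lipschitz $f$, let $\partial_\eta f(x)$ be the convex hull of the Clarke subgradients of $f$ at points of $x+\eta\mathbb B$. We call $x$ *$(\eta,\epsilon)$-stationary* if $\mathrm{dist}(0,\partial_\eta f(x))\le\epsilon$. Let $f^\eta(x)$ be the average of $f$ over $x+\eta\mathbb B$.

**Lemma 1.** Let $f$ be $L$-Lipschitz, let $u$ be uniform on $\mathbb S$, and put $g=\frac n{2\eta}(f(x+\eta u)-f(x-\eta u))u$.

(i) $f^\eta$ is continuously differentiable, $|f^\eta-f|\le L\eta$, and $\mathbb E g=\nabla f^\eta(x)\in\partial_\eta f(x)$.

(ii) $\mathbb E\|g\|^2\le2nL^2$.

(iii) Suppose a unit vector $e$ satisfies $\langle\nabla f,e\rangle\le-\alpha$ almost everywhere (a.e.) on a ball around $x$ of radius greater than $\eta$. Then $\mathrm{dist}(0,\partial_\eta f(x))\ge\alpha$.

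*Proof.* For (i), see [3, Lemma 1] and [4, Theorem 3.1]. Part (ii) is immediate for $n=1$. For $n\ge2$, the function $u\mapsto f(x+\eta u)-f(x-\eta u)$ is odd and $2\eta L$-Lipschitz. By the Poincaré inequality on $\mathbb S$, its second moment is at most $4\eta^2L^2/(n-1)$. Part (iii) holds because Clarke subgradients are convex combinations of limits of gradients taken outside any null set [20, Theorem 2.5.1]. ∎

We also use the fact that the gradient of a locally Lipschitz function vanishes a.e. on its zero set. Hence the gradient of a finite minimum equals that of an active piece a.e. Likewise, a finite sum of $L$-Lipschitz functions that are nonzero on disjoint sets is $L$-Lipschitz.

**Definition 1.** A *$T$-round method with bandwidth $b\ge1$* proceeds as follows.

- In each round, every agent chooses $(x,z)$ and observes one fresh sample $\tilde F(x,z,\zeta)$. It then receives at most $b$ bits, each computed by one of its neighbors.
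- An agent's queries and outgoing bits are arbitrary measurable functions of its own samples, its received bits, and a common random seed. Who sends each bit may depend only on the round and the seed.
- Computation, projections onto $\mathcal Z(x)$, and access to $\tilde h_i$ and $\xi_i$ are free.

The value $b=\infty$ allows arbitrary messages. A method *succeeds* if, on every instance satisfying Assumptions 1 and 2 below, its output is $(\eta,\epsilon)$-stationary with probability at least $1/2$.

## III. ALGORITHM OUTLINE

Algorithm 1 chooses the length of the inner loop at random. Most inner loops are short, and the rare long ones are reweighted to cancel the bias. All agents use the same length, so no agent waits for another.

Let $D$ be the diameter of the graph and $\deg$ its maximum degree. The problem constants are defined in the assumptions below. Put $\kappa=L_F/\mu_F$ and

$$
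t_0=2\Big\lceil\kappa^2\log\Big(e+\frac{L_F^2R^2}{\nu^2}\Big)\Big\rceil,\qquad Q=\Big\lceil\log_2\Big(2+\frac{4\cdot10^5\,n\sigma^2}{\eta^2\epsilon^2}\Big)\Big\rceil,\qquad B=\Big\lceil\frac{D+1}{t_0}\Big\rceil .
$$

**Algorithm 1** (multilevel distributed zeroth-order method). The inputs are integers $N,M$ and a stepsize $\gamma$. Set $\bar d=\eta/(2M)$ and $x_0=d_1=0$. For $k=1,\dots,NM$:

1. Repeat the following $B$ times, independently.
   - Draw one level $l$ for all agents, with $\mathbb P(l=j)=2^{-j}$ for $1\le j\le Q$ and $\mathbb P(l=0)=2^{-Q}$.
   - Each agent $i$ independently draws $\xi_i$, a uniform $s\in[0,1]$ and a uniform $u\in\mathbb S$. It runs Algorithm 2 for $2^lt_0$ steps at each of the points $x^\pm=x_{k-1}+sd_k\pm\frac\eta2u$.
   - With $g_i(t)=\frac n\eta\big(\tilde h_i(x^+,z^t(x^+),\xi_i)-\tilde h_i(x^-,z^t(x^-),\xi_i)\big)u$, it forms
   $$
   \hat g_i=g_i(t_0)+\mathbf 1_{l\ge1}\,2^l\big(g_i(2^lt_0)-g_i(2^{l-1}t_0)\big). \tag{2}
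   $$
2. Each agent averages its $B$ vectors and rounds the result to the grid $\frac{\epsilon}{100\sqrt n}\mathbb Z^n$. The network average $G_k$ of the rounded vectors is computed and broadcast over a spanning tree in $2D$ rounds.
3. Set $x_k=x_{k-1}+d_k$ and $d_{k+1}=\Pi_{\bar d\,\mathbb B}[d_k-\gamma G_k]$.

Return $x_{wM}$, where $w$ is uniform on $\{0,\dots,N-1\}$.

**Algorithm 2** (lower-level solver at $x$). Set $z^0=\Pi_{\mathcal Z(x)}[0]$ and $z^{t+1}=\Pi_{\mathcal Z(x)}[z^t-\alpha_t\tilde F(x,z^t,\zeta_t)]$. Use $\alpha_t=1/(\mu_F\kappa^2)$ for $t<t_0/2$, and $\alpha_t=2/(\mu_F(t-t_0/2+2\kappa^2))$ afterwards.

The first two assumptions are the conditions of [1] on problem (1), with the noise and the initial errors made quantitative.

**Assumption 1.** The function $\tilde h_i(x,\bullet,\xi_i)$ is $\tilde L_0(\xi_i)$-Lipschitz and $\tilde h_i(\bullet,z(\bullet),\xi_i)$ is $L_0(\xi_i)$-Lipschitz. Moreover $\mathbb E\tilde L_0(\xi_i)^2\le\tilde L_0^2$, $\mathbb EL_0(\xi_i)^2\le L_0^2$, and $f(0)-\inf f\le\Delta$.

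**Assumption 2.** For every $x$, the set $\mathcal Z(x)$ is nonempty, closed and convex, and $F(x,\bullet)$ is $\mu_F$-strongly monotone and $L_F$-Lipschitz. Moreover $\mathbb E\|\tilde F(x,z,\zeta)-F(x,z)\|^2\le\nu^2$ for all $z$, and $\|z(x)\|\le R$.

We define

$$
\sigma\triangleq\tilde L_0\nu/\mu_F, \tag{3}
$$

$$
\ell\triangleq\log\big(3mn\sigma\Delta/(\eta\epsilon)^2\big). \tag{4}
$$

**Assumption 3** (for the lower bounds). For a sufficiently small universal $c$ and a sufficiently large universal $C$,

$$
L_0\eta\le\Delta\le\tilde L_0R,\qquad \epsilon\le c\,\frac{L_0^2\eta}{\Delta},\qquad \sigma\ge C\eta\epsilon,\qquad n\ge C\Big(\frac{\Delta}{L_0\eta}\Big)^2\ell .
$$

With the problem constants and $\eta$ fixed, the last condition only asks that $n\gtrsim\log(m/\epsilon)$.

## IV. CONVERGENCE THEORY

In this section Assumptions 1 and 2 hold, together with $L_0\eta\le\Delta$, $\epsilon\le L_0$ and $\sigma\ge\eta\epsilon$. In particular $Q=\mathcal O(\ell)$.

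**Lemma 2.** For $t\ge t_0$ we have $\mathbb E\|z^t(x)-z(x)\|^2\le8\nu^2/(\mu_F^2t)$.

*Proof.* Call the left side $e_t$. The projection is nonexpansive and $\alpha_t\le\mu_F/L_F^2$, so $e_0\le R^2$ and

$$
e_{t+1}\le(1-\mu_F\alpha_t)e_t+\alpha_t^2\nu^2 .
$$

By the choice of $t_0$, $e_{t_0/2}\le2\nu^2/(\mu_F\kappa)^2$. Put $s=t-t_0/2+2\kappa^2$. Since $(1-\frac2s)\frac4s+\frac4{s^2}\le\frac4{s+1}$, induction gives $e_t\le4\nu^2/(\mu_F^2s)$ for $t\ge t_0/2$. Finally, $s\ge t/2$ when $t\ge t_0$. ∎

**Lemma 3.** Let $S=(n+n^2/m)\sigma^2/\eta^2$ and $\nabla_k=\int_0^1\nabla f^{\eta/2}(x_{k-1}+sd_k)\,ds$. Conditionally on the earlier iterations,

$$
\|\mathbb EG_k-\nabla_k\|\le\frac\epsilon{50},\qquad \mathbb E\|G_k\|^2\le V\triangleq C\Big(L_0^2+\frac{L_0^2(1+n/m)+QS/t_0}{B}\Big).
$$

*Proof.* Let $g_i(\infty)$ be the estimator built from exact solutions, and let a bar denote the average over agents. By Lemma 1 and independence, $\mathbb E\bar g(\infty)=\nabla_k$ and $\mathbb E\|\bar g(\infty)\|^2\le L_0^2(1+2n/m)$.

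Write $\omega_i(t)=g_i(t)-g_i(\infty)=\frac n\eta Xu$ with $X$ a scalar. Assumption 1 and Lemma 2 give $\mathbb EX^2\le32\sigma^2/t$ for $t\ge t_0$. For a unit vector $e$ we have $\mathbb E\langle u,e\rangle^2=1/n$, so the Cauchy–Schwarz inequality yields

$$
\|\mathbb E\omega_i(t)\|^2\le\frac{32n\sigma^2}{\eta^2t},\qquad \mathbb E\|\omega_i(t)\|^2\le\frac{32n^2\sigma^2}{\eta^2t}.
$$

The agents are independent, so $\mathbb E\|\bar\omega(t)\|^2\le32S/t$.

The level is common to all agents and independent of everything else. The network average of (2) therefore has mean $\mathbb E\bar g(2^Qt_0)$, which is within $\epsilon/100$ of $\nabla_k$ by the choice of $Q$. Its second moment is at most

$$
3L_0^2\Big(1+\frac{2n}m\Big)+\frac{96S}{t_0}+3\sum_{l=1}^Q2^l\,\mathbb E\|\bar\omega(2^lt_0)-\bar\omega(2^{l-1}t_0)\|^2\le C\Big(L_0^2\Big(1+\frac nm\Big)+\frac{QS}{t_0}\Big).
$$

Averaging $B$ copies divides the variance by $B$. Rounding moves the result by at most $\epsilon/100$. ∎

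**Theorem 1.** Suppose Assumptions 1 and 2 hold, $L_0\eta\le\Delta$, $\epsilon\le L_0$ and $\sigma\ge\eta\epsilon$. Then a successful method exists with bandwidth $\mathcal O(\deg\cdot\, n\ell)$ and

$$
T=\mathcal O\Big(\frac{\Delta}{\eta\epsilon^3}\Big[\ell^2\Big(\frac{n^2}m+n\Big)\frac{\sigma^2}{\eta^2}+\ell L_0^2\Big(D+t_0\Big(1+\frac nm\Big)\Big)\Big]\Big). \tag{5}
$$

*Proof.* Run Algorithm 1 with $N=\lceil100\Delta/(\eta\epsilon)\rceil$, $M=\lceil120^2V/\epsilon^2\rceil$ and $\gamma=\bar d/\sqrt{VM}$.

*Stationarity.* We follow [5], [6]. Divide the iterations into $N$ consecutive windows of length $M$. In each window, the regret bound for projected online gradient descent gives

$$
\sum_k\langle G_k,d_k\rangle+\bar d\,\Big\|\sum_kG_k\Big\|\le\frac{2\bar d^2}\gamma+\frac\gamma2\sum_k\|G_k\|^2 .
$$

The right side has expectation at most $2.5\,\bar d\sqrt{VM}$. Lemma 3 gives

$$
\mathbb E\langle G_k,d_k\rangle\ge\mathbb E[f^{\eta/2}(x_k)-f^{\eta/2}(x_{k-1})]-\frac{\bar d\epsilon}{50},\qquad
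\mathbb E\Big\|\sum_kG_k\Big\|\ge\mathbb E\Big\|\sum_k\nabla_k\Big\|-\frac{M\epsilon}{50}-\sqrt{VM}.
$$

The total decrease of $f^{\eta/2}$ is at most $\Delta+L_0\eta/2\le1.5\Delta$. For the randomly chosen window we thus obtain

$$
\mathbb E\Big\|\frac1M\sum_k\nabla_k\Big\|\le\frac{3\Delta}{\eta N}+\frac\epsilon{25}+3.5\sqrt{\frac VM}\le\frac\epsilon{10}.
$$

All segments of that window lie within $\eta/2$ of $x_{wM}$. By Lemma 1(i), $\frac1M\sum_k\nabla_k\in\partial_\eta f(x_{wM})$. The output is therefore stationary with probability at least $9/10$.

*Rounds.* An iteration takes at most $4BQt_0+2D$ rounds in expectation. Multiplying by $NM$ gives (5) in expectation. We stop the method after ten times this number of rounds, which costs probability at most $1/10$.

*Bits.* By the proof of Lemma 3 with $m=1$, each agent's vector has second moment at most $V_1=C(nL_0^2+Qn^2\sigma^2/\eta^2)$. With probability at least $9/10$, all $mNM$ vectors have squared norm at most $10mNMV_1$. An agent replaces any longer vector by zero. Every partial sum on the tree then has $\mathcal O(\ell)$ bits per coordinate.

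The overall success probability is at least $7/10$. ∎

**Remark 1.** Suppose the graph is complete, $b=\infty$, and $n$ divides $m$. Form $n$ teams of $m/n$ agents. Each team acts as one agent by averaging its members' objectives and, in every round, their samples of $\tilde F$. This replaces $(m,\nu^2)$ by $(n,\nu^2n/m)$, so $S$ becomes $2n^2\sigma^2/(m\eta^2)$. The same proof gives

$$
T=\mathcal O\Big(\frac{\Delta}{\eta\epsilon^3}\Big[\frac{\ell^2n^2\sigma^2}{m\eta^2}+\ell L_0^2t_0\Big]\Big),
$$

with $t_0$ computed from the reduced noise. The summand $n$ has disappeared, but the messages are now $p$-dimensional.

## V. LOWER BOUND THEORY

We first build a function whose stationary points can be reached only through $K\approx\Delta/(\eta\epsilon)$ successive stages. Each stage has a hidden direction and a hidden key, and the key becomes visible only after the direction is found. We then encode this function in the lower level in two different ways.

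### A. A chain of rooms

Fix integers $H,r\ge1$ and put $A=10^4$. Write $y=(s,y_0,y_1)\in\mathbb R\times\mathbb R^r\times\mathbb R^r$, and let $y_{(l)}$ denote $y_{l\bmod2}$. Take *keys* $w_1,\dots,w_H\in A\mathbb B\subset\mathbb R^r$ and set $w_{-1}=w_0=0$.

For $0\le l\le H$, the *door* $q_l$ is the point with $s=lA$, $y_{(l)}=w_l$ and $y_{(l+1)}=w_{l-1}$. In particular $q_0=0$. With $t=s-lA$, define

$$
g_l(y)=\max\Big\{\|y_{(l)}-w_l\|-\tfrac t{10},\ \ \|y_{(l+1)}-w_{l-1}\|-3t,\ \ t-\tfrac65A\Big\}-1 .
$$

Each $g_l$ is convex and $4$-Lipschitz, with $g_l(q_l)=-1$ and, for $l<H$, $g_l(q_{l+1})=-1-A/10$. Set $g_{H+1}\equiv+\infty$.

The *room* $\mathcal R_l=\{g_l\le10\}$ is narrow in $y_{(l)}$ and wide in $y_{(l+1)}$. Further define

$$
\beta(y)=5|s|+\|(y_0,y_1)\|,\qquad \Phi_l=-5l+\max\{0,\ g_l,\ 40AH(g_l-6)\},
$$

$$
\Phi=\min\{\beta+2,\Phi_0,\dots,\Phi_H\},\qquad \lambda_l=\mathrm{clip}\big(\min\{2-g_l,\ g_{l+1}-2\}\big).
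$$

The function $\beta$ is a norm with $\|y\|\le\beta(y)\le6\|y\|$.

**Lemma 4.** The following hold.

(i) On $\mathcal R_l$ we have $\|y_{(l)}-w_l\|\le A/2$, $\|y-q_l\|\le6A$ and, if $l<H$, $\|y-q_{l+1}\|\le9A$. Rooms whose indices differ by two or more are disjoint.

(ii) If $g_l(y)\ge7$, then $\Phi_l(y)>\beta(y)+2$.

(iii) If $l\ge1$, $y\in\mathcal R_l$ and $g_{l-1}(y)>1/2$, then $\beta(y)\ge\beta(q_l)+2$.

(iv) $\Phi$ is $CH$-Lipschitz, $\Phi(0)\le0$, $\Phi\ge-5H$ and $|\Phi-\beta|\le CH$. The functions $\lambda_l$ are $4$-Lipschitz and positive on disjoint sets.

*Proof.* Suppose $g_l(y)+1\le G$ with $G\ge0$. Then $-G/3\le t\le\frac65A+G$, and

$$
\|y_{(l)}-w_l\|\le G+\tfrac t{10},\qquad \|y_{(l+1)}-w_{l-1}\|\le G+3t,
$$

$$
\|y-q_l\|\le|t|+3.1t+2G\le5A+7G. \tag{6}
$$

Taking $G=11$ and using $\|q_{l+1}-q_l\|\le3A$ proves (i).

For (ii), take $G=g_l(y)+1\le8(g_l(y)-6)$. Then

$$
\beta(y)+2+5l\le(5HA+2A)+6(5A+7G)+2+5H<40AH\,(g_l(y)-6).
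$$

For (iii), $4\|y-q_l\|\ge g_{l-1}(y)-g_{l-1}(q_l)>1000$. By (6) with $G=11$, this forces $t>55$. Hence $\beta(y)-\beta(q_l)\ge5t-(3.1t+22)\ge2$.

For (iv), note that $\Phi=\beta+2$ outside the rooms and $\beta\le CH$ inside them. Also, $\lambda_l>0$ requires $g_l<2<g_{l+1}$, which together with (i) gives disjointness. The other claims follow from the definitions. ∎

**Lemma 5.** Fix $y$, and let $\mathcal N$ be the open ball of radius $10^{-3}$ around it. At least one of the following holds.

(a) For some unit vector $e$, $\langle\nabla\Phi,e\rangle\le-1/(8A)$ a.e. on $\mathcal N$.

(b) For some $l<H$, we have $\lambda_l=1$ on $\mathcal N$, $\|y-q_{l+1}\|\ge1$, and $\langle\nabla\Phi,q_{l+1}-y\rangle\le0$ a.e. on $\mathcal N$.

(c) $\lambda_H=1$ on $\mathcal N$.

*Proof.* Let $g$ be convex and $6$-Lipschitz with $g(y)-g(q)\ge1/4$. Every subgradient $g'$ at a point $y'\in\mathcal N$ satisfies

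$$
\langle g',q-y\rangle\le g(q)-g(y')+6\|y'-y\|\le-\tfrac12\big(g(y)-g(q)\big). \tag{7}
$$

This has two consequences whenever $g_l(q)\le-1$. First, $\Phi_l$ is nonincreasing on $\mathcal N$ along $q-y$. This follows from (7) if $g_l(y)\ge-1/2$, and otherwise $\Phi_l$ is constant on $\mathcal N$. Second, if $g_l(y)>1/2$, the derivative of $\Phi_l$ along $q-y$ is at most $-3/4$ on $\mathcal N$.

Suppose first that $g_l(y)>8$ for all $l$. Then $\Phi=\beta+2$ on $\mathcal N$ and $\|y\|\ge2$. Applying (7) with $q=0$ gives (a).

Otherwise let $l$ be the largest index with $g_l(y)\le8$. By Lemma 4(i) and (ii), only $\Phi_l$, $\Phi_{l-1}$ and $\beta+2$ can be active on $\mathcal N$.

*Case 1: $g_l(y)\le1/2$.* On $\mathcal N$ we have $\Phi_l\le-5l+1$, so only $\Phi_l$ is active, and $\lambda_l=1$. If $l=H$, this is (c). If $l<H$, then $g_{l+1}(y)>8$ implies $\|y-q_{l+1}\|\ge1$, and (b) follows from $g_l(q_{l+1})\le-1$.

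In the remaining cases $g_l(y)>1/2$. Let $e$ be the unit vector from $y$ towards $q_l$. Since $\|y-q_l\|\le6A$, the piece $\Phi_l$ decreases along $e$ at rate at least $1/(8A)$.

*Case 2: $l=0$, or $g_{l-1}(y)>1/2$.* If $l\ge1$, then $\Phi_{l-1}$ also decreases at rate at least $1/(8A)$, and so does $\beta$, by Lemma 4(iii) and (7). If $l=0$, then $\beta(y)\ge\|y\|\ge3/8$, and $\beta$ decreases at rate at least $1/2$. Thus (a) holds.

*Case 3: $l\ge1$ and $g_{l-1}(y)\le1/2$.* Here $\Phi_{l-1}\le1$ on $\mathcal N$, so $\beta+2$ is inactive. If $g_l(y)\le4$, then $\Phi_l<\Phi_{l-1}$ on $\mathcal N$ and (a) holds. If $g_l(y)>4$, then $\lambda_{l-1}=1$ on $\mathcal N$ and $\|y-q_l\|\ge1$. Both remaining pieces are nonincreasing along $e$, so (b) holds with index $l-1$. ∎

### B. The hard objective

Take $J$ copies of the chain, each with its own keys, and mark them with superscripts. Write $x=(a,y^1,\dots,y^J)$, where $a\in\mathbb R^{n_1}$ and $n_1=n-J(2r+1)$.

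There are $K=JH$ *stages*. Stage $k=(j-1)H+l+1$ corresponds to the pair $(j,l)$ with $0\le l<H$. It owns the key $w^j_{l+1}$ and a *direction* $v_k\in\mathcal V=\{\pm n_1^{-1/2}\}^{n_1}$. We say that $x$ *touches* this stage if $\|y^j_{(l+1)}-w^j_{l+1}\|\le A/2$.

Put $\rho(a)=\sqrt{1+\|a\|^2}$ and $e_v(a)=\|a-v\|-\rho(a)$. Since $\|a-v\|^2-\rho(a)^2=-2\langle a,v\rangle$,

$$
|e_v(a)|\le\frac{2|\langle a,v\rangle|}{\rho(a)}\le2,\qquad\text{and}\qquad e_v(a)\le-\tfrac12\ \text{ if }\ \|a-v\|\le\tfrac12. \tag{8}
$$

For stage $k=(j,l)$, define

$$
\Lambda_k(x)=\min\{\lambda^j_l(y^j),\ \lambda^1_H(y^1),\dots,\lambda^{j-1}_H(y^{j-1})\},
$$

$$
U_k(x)=e_{v_k}(a)+\frac1{72A}\,\mathrm{clip}\big(2-4\|a-v_k\|\big)\,\|y^j-q^j_{l+1}\|.
$$

At any point, at most one $\Lambda_k$ is positive. The hard objective $\psi$ and its *public part* $\psi_{\rm pub}$ are

$$
\psi(x)=\rho(a)+120A\sum_{j=1}^J\Phi^j(y^j)+\sum_{k=1}^K\Lambda_k(x)U_k(x),\qquad \psi_{\rm pub}(x)=\rho(a)+120A\sum_{j=1}^J\beta(y^j).
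$$

Let $\eta_0=10^{-3}/2$ and $\epsilon_0=1/(288A)$.

**Lemma 6.** For every choice of keys and directions, the following hold.

(i) $\psi$ is $CH\sqrt J$-Lipschitz, $\psi(0)-\inf\psi\le CK$, and $|\psi-\psi_{\rm pub}|\le CK$.

(ii) Every $(\eta_0,\epsilon_0)$-stationary point of $\psi$ touches stage $K$.

(iii) For each $k$ there are functions $\psi_k$ and $\Lambda_k^\circ\in[0,1]$, determined by the stages before $k$, with the following property. If $x$ touches no stage $k'\ge k$ and $\|a-v_k\|\ge1/2$, then $\Lambda_k(x)=\Lambda_k^\circ(x)$, $\Lambda_{k'}(x)=0$ for $k'>k$, and

$$
\psi(x)=\psi_k(x)+\Lambda_k^\circ(x)\,e_{v_k}(a).
$$

*Proof.* (i) Where $\Lambda_k>0$, Lemma 4(i) and (8) give $|U_k|\le17/8$ and $\|\nabla U_k\|\le3$. Hence $\sum_k\Lambda_kU_k$ is bounded by $3$ and is $12$-Lipschitz. Now apply Lemma 4(iv).

(ii) If alternative (c) of Lemma 5 holds for every $y^j$, then $y^J\in\mathcal R^J_H$, so $x$ touches stage $K$. Otherwise let $j$ be the first copy for which (c) fails. We find a direction of descent on the ball of radius $10^{-3}$ around $x$.

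Under (a), moving $y^j$ along $e$ gives a derivative of at most $-15+12$.

Under (b), let $k=(j,l)$. Then $\Lambda_k=1$ on the ball, and there

$$
\psi=\|a-v_k\|+\frac1{72A}\,\mathrm{clip}(2-4\|a-v_k\|)\,\|y^j-q^j_{l+1}\|+120A\sum_{j'}\Phi^{j'}(y^{j'}).
$$

Since $\|y^j-q^j_{l+1}\|\le9A$, this expression increases in $\|a-v_k\|$ at rate at least $1/2$.

- If $\|a-v_k\|\ge1/8$ at the center of the ball, move $a$ towards $v_k$. The derivative is at most $-1/4$.
- Otherwise the clipped factor equals $1$ on the ball, and we move $y^j$ towards $q^j_{l+1}$. By (b) and (7), the derivative is at most $-1/(144A)=-2\epsilon_0$.

In every case Lemma 1(iii) shows that $x$ is not stationary.

(iii) Consider a room $\mathcal R^{j'}_{l'}$ whose key $w^{j'}_{l'}$ belongs to a stage $k'\ge k$. By Lemma 4(i), $g^{j'}_{l'}(y^{j'})>10$. Replace all these functions $g^{j'}_{l'}$ by $+\infty$. By Lemma 4(ii) and the definition of the $\lambda_l$, no $\Phi$ and no $\lambda$ changes its value at $x$.

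After the replacement, the $\Phi^{j'}$ and $\Lambda_1,\dots,\Lambda_k$ depend only on stages before $k$, and $\Lambda_{k'}=0$ for $k'>k$. The functions $U_1,\dots,U_{k-1}$ also depend only on those stages. Finally, $U_k=e_{v_k}(a)$ when $\|a-v_k\|\ge1/2$. ∎

**Scaling.** From now on Assumption 3 holds. For a small universal constant $c_1$, set

$$
\gamma_0=\frac{\eta\epsilon}{\eta_0\epsilon_0},\qquad \varsigma=\frac\sigma{3\gamma_0},\qquad J=\Big\lceil\frac{\Delta^2}{L_0^2\eta^2}\Big\rceil,\qquad H=\Big\lfloor\frac{c_1\Delta}{J\eta\epsilon}\Big\rfloor,\qquad r=\big\lceil\log_2(20mK^2n^2\varsigma^2)\big\rceil .
$$

Assumption 3 gives $\varsigma\ge1$, $H\ge1$, $K=\Theta(\Delta/(\eta\epsilon))$, $r=\mathcal O(\ell)$ and $n_1\ge n/2$.

A *normalized instance* consists of a function $h$, a map $z(\bullet)$ and an oracle $\tilde F$ such that:

- $h$ is $3$-Lipschitz in $z$, and $h(x,z(x))=\psi(x)$;
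- $\|z(x)\|\le CK$;
- $\tilde F(x,z,\zeta)$ has mean $z-z(x)$ and variance at most $\varsigma^2$.

Given such an instance, let $\mathcal Z(x)=\mathbb R^p$, and use the following objective for every agent and the following lower-level oracle:

$$
\gamma_0\,h\Big(\frac{\eta_0x}\eta,\frac{\tilde L_0z}{3\gamma_0}\Big),\qquad \frac{3\gamma_0\mu_F}{\tilde L_0}\,\tilde F\Big(\frac{\eta_0x}\eta,\frac{\tilde L_0z}{3\gamma_0},\zeta\Big).
$$

The objective is $\tilde L_0$-Lipschitz in $z$. The mean mapping has Jacobian $\mu_FI$ in $z$, and the noise variance is at most $\nu^2$. The implicit function is $f(x)=\gamma_0\psi(\eta_0x/\eta)$.

By Lemma 6(i), for small $c_1$, the function $f$ has Lipschitz constant at most $C\epsilon H\sqrt J\le L_0$ and gap at most $C\gamma_0K\le\Delta$. The lower-level solution has norm at most $C\gamma_0K/\tilde L_0\le R$. Thus Assumptions 1 and 2 hold.

Moreover, $(\eta,\epsilon)$-stationary points of $f$ correspond exactly to $(\eta_0,\epsilon_0)$-stationary points of $\psi$. We may therefore work with normalized instances.

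### C. Adding up the stages

Draw the keys independently and uniformly from $A\mathbb B$. Independently, give each stage a random *secret* $\vartheta_k$ that determines $v_k$. Suppose we are also given:

- sets $E(\vartheta_k)\supseteq\{a:\|a-v_k\|\le1/2\}$;
- *surrogate oracles* $O_k$, where $O_k$ depends only on $\vartheta_k$ and on the keys and secrets of earlier stages.

We require that, for the same noise, $O_k$ agrees with the true oracle at every $x$ that touches no stage $k'\ge k$ and has $a\notin E(\vartheta_k)$.

Let a method submit its queries in batches of at most $m$. The *surrogate run* keeps a counter $k$, initially $1$. Before a batch is answered, the counter is increased for as long as some query of the batch has $a\in E(\vartheta_k)$. If the counter reaches $K+1$, the run stops. Otherwise $O_k$ answers the batch.

Stage $k$ is *short* if the counter passes it after $O_k$ has answered fewer than $\tau$ batches.

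**Lemma 7.** Let $1\le\tau\le2n^2\varsigma^2$. Suppose each stage is short with probability at most $1/10$, conditionally on the earlier stages and on the run up to its start. Then a method that uses at most $K\tau/2$ batches outputs an $(\eta_0,\epsilon_0)$-stationary point with probability at most $3/10$. The output may be any function of all the agents' data.

*Proof.* The counter can reach $K+1$ only if at least $K/2$ stages are short. By Markov's inequality, this has probability at most $1/5$.

While the counter equals $k$, the surrogate run has not used the keys of stages $k,\dots,K$. Comparing volumes, each query answered by $O_k$ touches one of these stages with probability at most $K2^{-r}$. The same holds for an output made at counter value $k$. There are at most $2mKn^2\varsigma^2$ such points in all, so the probability of any such touch is at most $1/10$.

Outside these two events, the true run coincides with the surrogate run, and the output does not touch stage $K$. Lemma 6(ii) completes the proof. ∎

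### D. The total number of samples

**Theorem 2.** Under Assumption 3, for every $p\ge1$ and every $b\le\infty$, each successful method satisfies

$$
T\ge c\,\frac{n^2\sigma^2\Delta}{m\,\eta^3\epsilon^3}.
$$

This holds even if all agents have the same known deterministic upper-level objective, affine in $z$.

*Proof.* It suffices to treat $p=1$, since zero coordinates can be appended. Take

$$
h(x,z)=\psi_{\rm pub}(x)+z,\qquad z(x)=\psi(x)-\psi_{\rm pub}(x),\qquad \tilde F=z-z(x)+\varsigma\zeta,
$$

with $\zeta$ standard normal. Pool the agents' data and regard their $mT$ queries as batches of size one.

Let $\vartheta_k=v_k$ be uniform on $\mathcal V$, and let $E(v)=\{a:\|a-v\|\le1/2\}$. Put $M_v(a)=\max\{\|a-v\|,1/2\}$. Define $O_k$ by replacing $\psi$ with $\psi_k+\Lambda_k^\circ(M_{v_k}-\rho)$. Lemma 6(iii) gives the required agreement.

Let $\tau=1+\lfloor n_1^2\varsigma^2/10^4\rfloor$. Condition on the seed, on the earlier stages, and on the run up to the start of stage $k$. Let $P_v$, with density $p_v$, be the law of the next $\tau-1$ answers $Y$ of $O_k$ when $v_k=v$.

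Let $v^\iota$ denote $v$ with coordinate $\iota$ flipped. We have $|M_v^2-M_{v^\iota}^2|\le4|a_\iota|/\sqrt{n_1}$ and $M_v\ge\|a\|/3$. Therefore, for every $a$,

$$
\sum_\iota\big(M_v(a)-M_{v^\iota}(a)\big)^2\le\frac{36}{n_1}.
$$

The chain rule for relative entropy then gives $\sum_\iota\mathrm{KL}(P_v\|P_{v^\iota})\le18(\tau-1)/(n_1\varsigma^2)$.

The logarithmic Sobolev inequality on the cube [21] states that $\mathrm{Ent}(\phi^2)\le\frac12\sum_\iota\mathbb E(\phi(v)-\phi(v^\iota))^2$. Apply it to $\phi(v)=\sqrt{p_v(Y)}$ and integrate over $Y$. Since $\int(\sqrt{p_v}-\sqrt{p_{v'}})^2\le\mathrm{KL}(P_v\|P_{v'})$, the mutual information satisfies

$$
I(v_k;Y)\le\frac{9(\tau-1)}{n_1\varsigma^2}\le\frac{9n_1}{10^4}.
$$

The next $\tau$ queries are functions of $Y$. If they were independent of $v_k$, then (8) and Hoeffding's inequality would bound the probability that one of them lies in $E(v_k)$ by $2\tau e^{-n_1/32}$. By Assumption 3 this is at most $e^{-n_1/64}$. Data processing for this event (Fano's inequality) now gives

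$$
\mathbb P(\text{stage }k\text{ is short})\le\frac{I(v_k;Y)+\log2}{n_1/64}\le\frac1{10}.
$$

By Lemma 7, a successful method has $mT>K\tau/2$, which is the claim. ∎

### E. The limit of speedup

On typical points, the direction $v_k$ changes $\psi$ by only about $n^{-1/2}$. We now remove this small contribution from the directly observable part of $z(x)$. It is restored through a $(p-1)$-dimensional codeword that $h$ decodes.

Assume $p\ge C\ell$ and $b<\infty$. Put $P=p-1$ and

$$
\delta^2=\frac{32\log(160mn^2\varsigma^2)}{n_1},\qquad \pi=\frac{\delta^2}{\varsigma^2},\qquad \tau=1+\Big\lfloor\min\Big\{\frac1{100\pi},\frac P{50b}\Big\}\Big\rfloor .
$$

Then $4/\sqrt{n_1}\le\delta<1/2$, $\delta^2=\mathcal O(\ell/n)$, $\pi<1$ and $\tau\le2n^2\varsigma^2$.

Choose a code $\mathcal C\subset\{\pm P^{-1/2}\}^P$ with pairwise inner products at most $1/2$ and $|\mathcal C|\ge e^{P/8}$. Such a code exists by greedy selection and Hoeffding's inequality.

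A *scheme* is a deterministic procedure of the following form, with input $u\in\mathcal C$.

- Agent $i$ sees the coordinates of $u$ in a fixed set $S_i$ with $|S_i|\le P/50$.
- In each of $\tau-1$ rounds, every agent receives $b$ bits. Each bit is a function of what one prescribed agent has seen so far.
- Every agent then lists $\tau$ vectors in $\mathbb B\cap n_1^{-1}\mathbb Z^{n_1}$, as a function of what it has seen.

**Lemma 8.** There is a labeling $\chi:\mathcal C\to\mathcal V$ with the following property. For every scheme, at most a fraction $1/20$ of the inputs $u$ produce a listed vector $\hat a$ with $|\langle\hat a,\chi(u)\rangle|>\delta/4$.

*Proof.* An agent sees at most $P/50+(\tau-1)b\le P/25$ bits. A scheme is specified by the sets $S_i$, by a sender and a truth table for each of at most $mP/50$ message bits, and by a table for each of the $m\tau$ vectors. This takes at most $5m^2n^2\tau P\,2^{P/25}$ bits.

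Fix a scheme, and draw the labels $\chi(u)$ independently and uniformly. The events in the statement are independent across $u$. Each has probability at most $2m\tau e^{-n_1\delta^2/32}\le1/40$. By Hoeffding's inequality, their frequency exceeds $1/20$ with probability at most $\exp(-|\mathcal C|/800)$.

Since $P\ge C\ell$, we have $5m^2n^2\tau P\,2^{P/25}<e^{P/8}/800$. A union bound over all schemes proves the lemma. ∎

**Theorem 3.** Suppose Assumption 3 holds, $p\ge C\ell$ and $1\le b<\infty$. On every graph, each successful method with bandwidth $b$ satisfies

$$
T\ge c\,\frac{\Delta}{\eta\epsilon}\,\min\Big\{\frac{n\sigma^2}{\ell\,\eta^2\epsilon^2},\ \frac pb\Big\}.
$$

This holds even if all agents have the same known deterministic upper-level objective, $\mathcal Z(x)=\mathbb R^p$, and $F(x,z)=\mu_F(z-z(x))$.

*Proof.* *The upper level.* Fix $\chi$ as in Lemma 8. Let $\bar e_v(a)$ be the projection of $e_v(a)/\delta$ onto $[-1,1]$. For $z=(z_0,z_1)\in\mathbb R\times\mathbb R^P$, define

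$$
\Gamma_u(z_1)=\max\big\{0,\ \langle u,z_1\rangle-2\|z_1-\langle u,z_1\rangle u\|\big\},
$$

$$
h(x,z)=\psi_{\rm pub}(x)+z_0+\sum_{u\in\mathcal C}\bar e_{\chi(u)}(a)\,\Gamma_u(z_1).
$$

Each $\Gamma_u$ is $\sqrt5$-Lipschitz and is positive only at angles below $30^\circ$ from $u$. Distinct codewords are at least $60^\circ$ apart, so these cones are disjoint. Hence $h$ is $\sqrt6$-Lipschitz in $z$. It does not depend on the keys or the secrets.

*The lower level.* Let $\vartheta_k=u_k$ be uniform on $\mathcal C$, and let $v_k=\chi(u_k)$. Define

$$
z_0(x)=\psi(x)-\psi_{\rm pub}(x)-\delta\sum_k\Lambda_k(x)\,\bar e_{v_k}(a),\qquad z_1(x)=\delta\sum_k\Lambda_k(x)\,u_k .
$$

At most one $\Lambda_k(x)$ is positive, and $\Gamma_u(tu)=t$ for $t\ge0$. Therefore $h(x,z(x))=\psi(x)$. Also $\|z(x)\|\le CK$.

Let the *mask* $\zeta\in\{0,1\}^P$ have independent Bernoulli$(\pi)$ entries. With $\odot$ the entrywise product, put

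$$
\tilde F(x,z,\zeta)=z-\big(z_0(x),\ \pi^{-1}\,\zeta\odot z_1(x)\big).
$$

Its mean is $z-z(x)$, and its variance is at most $\delta^2/\pi=\varsigma^2$. This is a normalized instance.

*The surrogate oracles.* Let $E(u)=\{a:|e_{\chi(u)}(a)|>\delta\}$. By (8), this set contains $\{a:\|a-\chi(u)\|\le1/2\}$.

Suppose $x$ touches no stage $k'\ge k$ and $a\notin E(u_k)$. Then $e_{v_k}(a)=\delta\bar e_{v_k}(a)$, and Lemma 6(iii) gives

$$
z_0(x)=\psi_k(x)-\psi_{\rm pub}(x)-\delta\sum_{k'<k}\Lambda_{k'}(x)\,\bar e_{v_{k'}}(a),
$$

$$
z_1(x)=\delta\sum_{k'<k}\Lambda_{k'}(x)\,u_{k'}+\delta\Lambda_k^\circ(x)\,u_k .
$$

Let $O_k$ use these two formulas at every $x$. The direction $v_k$ has cancelled from $z_0$. An answer of $O_k$ thus depends on $u_k$ only through the coordinates at which the mask equals $1$.

*Short stages are rare.* Take the $m$ queries of a round as one batch. Condition on the seed, on the earlier stages, on the run up to the start of stage $k$, and on the masks of the next $\tau-1$ rounds. The codeword $u_k$ remains uniform on $\mathcal C$.

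Let $S_i$ be the set of coordinates at which one of these masks of agent $i$ equals $1$. Each coordinate belongs to $S_i$ independently, with probability at most $(\tau-1)\pi\le1/100$. Hence all $|S_i|\le P/50$, except with probability at most $me^{-P/5000}\le1/20$.

Assume this holds, and continue the run with $O_k$. By induction on the rounds, everything agent $i$ does is a function of the coordinates of $u_k$ in $S_i$ and of the bits it receives.

For each query of the next $\tau$ batches, round the coordinates of $a/\rho(a)$ towards zero to multiples of $1/n_1$, and call the result $\hat a$. These vectors are the output of a scheme with input $u_k$.

If $a\in E(u_k)$, then (8) gives $|\langle a,v_k\rangle|/\rho(a)>\delta/2$. Rounding changes this quantity by at most $n_1^{-1/2}\le\delta/4$, so $|\langle\hat a,\chi(u_k)\rangle|>\delta/4$. By Lemma 8, this happens for some query with probability at most $1/20$.

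Stage $k$ is therefore short with probability at most $1/10$. By Lemma 7, a successful method has

$$
T>\frac{K\tau}2\ge\frac K2\min\Big\{\frac{\varsigma^2}{100\,\delta^2},\ \frac P{50b}\Big\}.
$$

Substituting $K=\Theta(\Delta/(\eta\epsilon))$, $\varsigma=\Theta(\sigma/(\eta\epsilon))$ and $\delta^2=\mathcal O(\ell/n)$ completes the proof. ∎

**Corollary 1.** Suppose Assumption 3 holds, and

$$
L_0^2\eta^2(D+t_0)\le n\sigma^2,\qquad C\deg\cdot\,n\ell\ \le\ b\ \le\ \frac{p\,\ell\,\eta^2\epsilon^2}{n\sigma^2}.
$$

Then the least $T$ for which a successful method with bandwidth $b$ exists satisfies

$$
\frac c\ell\Big(\frac{n^2}m+n\Big)\frac{\sigma^2\Delta}{\eta^3\epsilon^3}\ \le\ T\ \le\ C\ell^2\Big(\frac{n^2}m+n\Big)\frac{\sigma^2\Delta}{\eta^3\epsilon^3}.
$$

*Proof.* The first condition makes the second term of (5) at most the first, which gives the upper bound. The conditions on $b$ imply $p\ge C\ell$ and make the first entry of the minimum in Theorem 3 the smaller one. Averaging the bounds of Theorems 2 and 3 gives the lower bound. ∎

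**Remark 2.** By Lemma 1(i), $\|\nabla f^\eta(x)\|\le\epsilon$ implies that $x$ is $(\eta,\epsilon)$-stationary. By Markov's inequality, Theorems 2 and 3 therefore apply to any method that guarantees $\mathbb E\|\nabla f^\eta(\hat x)\|^2\le\epsilon^2/2$, which is the form of guarantee in [1]. They hold on the complete graph, so better mixing or gradient tracking cannot circumvent them.

## VI. CONCLUSIONS

In the regime of Corollary 1, the per-agent lower-level sample complexity of problem (1) is $(n^2/m+n)\sigma^2\Delta/(\eta^3\epsilon^3)$ up to logarithmic factors. The first $n$ agents provide a linear speedup, and further agents gain at most logarithmic factors. Remark 1 shows that this limit comes from the bandwidth.

Three questions remain open. Our bounds differ by a factor $\ell^3$. We do not know the optimal rate at bandwidths between those of Corollary 1 and Remark 1. Finally, the lower bounds may not be tight for the stronger criterion $\|\nabla f^\eta(x)\|\le\epsilon$.
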